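\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\proj}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cv}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Ent}{Ent}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp extensions of Chevet's comparison theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chevet proved that the second moment of a Gaussian maximum, with its linear part projected out, increases with the canonical distances. Gu\'edon and Souli extended this to a class of smooth substitutes for the maximum, at the price of an additive constant. For that class, we replace the square by other convex functions. When the linear part may be chosen freely, we characterize the admissible functions among the smooth nondecreasing convex ones of at most exponential growth, and obtain $L^p$ comparisons for $1\le p<\infty$. When the orthogonal projection is kept, we show that the second derivative may vary by a factor $2$, given a lower bound on the first derivative, and that this factor is optimal. Finally, for the square and the log-sum-exp function, we remove the additive constant, and show that no negative constant works in all dimensions.
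\end{abstract}

\maketitle

\section{Introduction}
The Sudakov--Fernique inequality says that the expected maximum of a centered Gaussian vector grows with the $L^2$ distances between its coordinates. Higher moments cannot behave in this way, since adding a common Gaussian variable to the coordinates changes these moments and leaves the distances unchanged. Chevet \cite{Ch} found that the comparison survives for the second moment once the linear part of the maximum is removed. Gu\'edon and Souli \cite{GS} recently extended her theorem to a class of smooth functions. We study two questions raised by their result: which functions can take the place of the square, and whether the additive constant in their inequality is needed.

\subsection{Notations}
Throughout, $n\ge2$, Gaussian vectors are centered and possibly degenerate, and $\one=(1,\dots,1)$. For Gaussian vectors $X,Y$ in $\R^n$ we put
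\[
D_{ij}=\E(Y_i-Y_j)^2-\E(X_i-X_j)^2,
\]
and we write $X\preceq Y$ if $D_{ij}\ge0$ for all $i,j$. The covariance matrix of $X$ is $\Sigma_X$, and $H_X$ is the linear span of $X_1,\dots,X_n$. The orthogonal projections of $L^2$ onto $H_X$ and onto its complement are $\proj_{H_X}$ and $\proj_{H_X^\perp}$. We set $\dist_p(U,H_X)=\inf_{\xi\in H_X}\|U-\xi\|_{L^p}$. The letters $g,g_1,g_2$ denote independent standard Gaussian variables.

A function has moderate growth if it is $o(e^{a|x|^2})$ at infinity for every $a>0$. For $\lambda>0$, let $\F_\lambda$ be the class of $C^2$ functions $f:\R^n\to\R$, with derivatives up to order $2$ of moderate growth, such that
\begin{enumerate}[(i)]
\item $f(x+u\one)=f(x)+u$ for all $x\in\R^n$ and $u\in\R$,
\item $\partial_if\ge0$ for all $i$,
\item $f(x)\ge\max_ix_i$ for all $x$,
\item $\partial_if\,\partial_jf+\lambda\,\partial^2_{ij}f\le0$ for all $i\ne j$.
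\end{enumerate}
The main example is built on $f_\beta(x)=\beta^{-1}\log\sum_ke^{\beta x_k}$, which is within $\beta^{-1}\log n$ of the maximum. Since $\partial^2_{ij}f_\beta=-\beta\,\partial_if_\beta\,\partial_jf_\beta$ for $i\neq j$, the function $f_\beta(\cdot+\mu)$ belongs to $\F_\lambda$ whenever $\mu\in[0,\infty)^n$ and $\lambda\ge1/\beta$.

Finally, $\Cv$ is the class of convex functions $\Phi:\R\to\R$ of at most exponential growth which are nondecreasing and $C^2$ on $(0,\infty)$.

\subsection{Main results and organization of the paper}
Let $X\preceq Y$. Then $\E\max_iX_i\le\E\max_iY_i$, see \cite{Fe}, and the same holds with $f_\beta$ in place of the maximum \cite{Cha}. Vitale \cite{Vi} proved that $\E\max_i(X_i+\mu_i)\le\E\max_i(Y_i+\mu_i)$ for all $\mu\in\R^n$. This yields comparisons for nondecreasing convex functions of the maximum when both vectors vanish at the same index. Diaconu \cite{Di} compared the moments of $\max_i|X_i|$ and $\max_i|Y_i|$ under a stronger hypothesis on the covariances. Our starting point is the following result.

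\begin{theorem}[{\cite[Theorem 1.3]{GS}}]\label{thm:GS}
If $X\preceq Y$ and $f\in\F_\lambda$, then
\[
\E\big(\proj_{H_X^\perp}f(X)+\lambda\big)^2\le\E\big(\proj_{H_Y^\perp}f(Y)+\lambda\big)^2 .
\]
\end{theorem}

Chevet's theorem is the limit $\beta\to\infty$ of the case $f=f_\beta$, $\lambda=1/\beta$. In \cite{GS}, $\lambda$ is any real number and $\partial_{ij}^2f\le0$ is assumed for $i\ne j$. This describes the same functions. Indeed, for $\lambda>0$ the extra assumption follows from (ii) and (iv), while $\lambda\le0$ would force $\nabla f$ to be a fixed basis vector, contradicting (iii).

Each side of Theorem \ref{thm:GS} is a minimum over all linear corrections. Our first result shows that a single correction serves for a whole cone of convex functions, and identifies this cone.

\begin{theorem}\label{thm:convex}
Let $X\preceq Y$ and $\eta\in H_Y$. There is $\xi\in\conv(X_1,\dots,X_n)$ such that
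\begin{equation}\label{eq:convex}
\E\,\Phi\big(f(X)-\xi\big)\le\E\,\Phi\big(f(Y)-\eta\big)
\end{equation}
for all $\lambda>0$, all $f\in\F_\lambda$ and all $\Phi\in\Cv$ satisfying
\begin{equation}\label{eq:cone}
\lambda\Phi''\le\Phi'\quad\text{on }(0,\infty).
\end{equation}
Conversely, suppose that $\lambda>0$ and $\Phi\in\Cv$ violate \eqref{eq:cone}. Then for $n=3$ there are $f\in\F_\lambda$, $X\preceq Y$ and $\eta\in H_Y$ such that \eqref{eq:convex} fails for every $\xi\in H_X$.
\end{theorem}

\begin{corollary}\label{cor:Lp}
If $X\preceq Y$, $f\in\F_\lambda$ and $1\le p<\infty$, then
\[
\dist_p\big(f(X)+(p-1)\lambda,H_X\big)\le\dist_p\big(f(Y)+(p-1)\lambda,H_Y\big).
\]
For $p>1$, this statement becomes false if $(p-1)\lambda$ is replaced by any smaller nonnegative constant.
\end{corollary}

Theorem \ref{thm:GS} is the case $p=2$. The variable $\xi$ comes from Kirszbraun's extension theorem. For the maximum itself, which corresponds to $\lambda\to0$, inequality \eqref{eq:convex} is obtained by combining that theorem with Vitale's inequality. We believe that this combination goes back to \cite{Vi}, and we claim no novelty in that limiting case.

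It is more delicate to keep the orthogonal projection, which is in general not the best correction when $\Phi$ is not quadratic. For the maximum and $\Phi(s)=s^p$ with $p\ge1$, the comparison of the projections holds only for $p=1$ and $p=2$ (Proposition \ref{prop:powers}). It does hold for many functions of quadratic growth.

\begin{theorem}\label{thm:pinch}
Let $X\preceq Y$ and $f\in\F_\lambda$. Let $\Phi\in C^2([0,\infty))$ satisfy
\[
1\le\Phi''(s)\le2\quad\text{and}\quad\Phi'(s)\ge s+\lambda\Phi''(s)\qquad\text{for all }s\ge0 .
\]
Then
\begin{equation}\label{eq:proj}
\E\,\Phi\big(\proj_{H_X^\perp}f(X)\big)\le\E\,\Phi\big(\proj_{H_Y^\perp}f(Y)\big).
\end{equation}
For every $\lambda>0$, the statement becomes false for $n=3$ if $2$ is replaced by a larger constant.
\end{theorem}

Here Theorem \ref{thm:GS} is the case $\Phi(s)=(s+\lambda)^2/2$.

By Corollary \ref{cor:Lp}, the constant $\lambda$ in Theorem \ref{thm:GS} cannot be lowered on the whole class $\F_\lambda$. For $f_\beta$, where \cite[Corollary 1.4]{GS} gives the constant $1/\beta$, the optimal constant turns out to be $0$. This result has the longest proof.

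\begin{theorem}\label{thm:shift}
Let $X\preceq Y$, $\beta>0$ and $\mu\in[0,\infty)^n$. For every $c\ge0$, and in particular for $c=0$,
\begin{equation}\label{eq:shift}
\E\big(\proj_{H_X^\perp}f_\beta(X+\mu)+c\big)^2\le\E\big(\proj_{H_Y^\perp}f_\beta(Y+\mu)+c\big)^2 .
\end{equation}
For every $c<0$ and $\beta>0$, there are $n$ and $X\preceq Y$ in $\R^n$ for which \eqref{eq:shift} fails with $\mu=0$.
\end{theorem}

The proof in \cite{GS} rests on the pointwise sign of an integrand. For $c=0$ this integrand can change sign. We control its mean by an entropy estimate and an anticoncentration inequality in dimension one.

We also record an application to the regular simplex. Let $S$ be the Gaussian vector in $\R^n$ with unit variances and all correlations equal to $-1/(n-1)$. Mulgund \cite[Theorem 1.1]{Mu} proved that every Gaussian vector $X$ in $\R^n$ with unit variances satisfies
\begin{equation}\label{eq:Mu}
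\PP(\max_iX_i>t)\le\PP(\max_iS_i>t)\qquad\text{for all }t\in\R.
\end{equation}
Another proof is given in \cite{JLTW}. The next statement is a short consequence of \eqref{eq:Mu} and Theorem \ref{thm:convex}.

\begin{corollary}\label{cor:simplex}
If $X$ is a Gaussian vector in $\R^n$ with unit variances and $1\le p<\infty$, then $\dist_p(\max_iX_i,H_X)\le\dist_p(\max_iS_i,H_S)$.
\end{corollary}

For $p=2$ this is the second inequality of \cite[Conjecture 1.7]{GS}. We do not address the first one, which concerns finite $\beta$.

The inequalities of Theorem \ref{thm:convex} and its corollaries are proved in Section \ref{sec:convex}. Those of Theorems \ref{thm:pinch} and \ref{thm:shift} are proved in Sections \ref{sec:proj} and \ref{sec:shift}. All optimality statements are proved in Section \ref{sec:opt}.

\section{The comparison theorem via Kirszbraun's extension}\label{sec:convex}

\subsection{Gaussian interpolation}
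Take $X,Y$ independent and let $Z_t=\sqrt{1-t}\,X+\sqrt t\,Y$. Let $F$ be $C^2$, with derivatives up to order $2$ of moderate growth. The classical interpolation formula (see \cite{Ka,Cha}) reads $\frac{d}{dt}\E F(Z_t)=\frac12\sum_{i,j}\Delta_{ij}\E\,\partial^2_{ij}F(Z_t)$, where $\Delta=\Sigma_Y-\Sigma_X$. Since $2\Delta_{ij}=\Delta_{ii}+\Delta_{jj}-D_{ij}$, it can be written as
\begin{equation}\label{eq:interp}
\frac{d}{dt}\E F(Z_t)=\frac12\sum_i\Delta_{ii}\,\E\sum_j\partial^2_{ij}F(Z_t)-\frac12\sum_{i<j}D_{ij}\,\E\,\partial^2_{ij}F(Z_t).
\end{equation}
The first sum vanishes if $F$ is invariant under translations along $\one$. We also note that (i) implies $\sum_j\partial_jf=1$ and $\sum_j\partial^2_{ij}f=0$. So for $f\in\F_\lambda$, the gradient $\nabla f$ is a probability vector.

\subsection{Proof of inequality \eqref{eq:convex}}
Kirszbraun's theorem \cite{Ki} states that a $1$-Lipschitz map from a subset of a Euclidean space to a Euclidean space has a $1$-Lipschitz extension to the whole space. Extend $Y_i\mapsto X_i$ to a map from $H_Y$ to $H_X$, and compose it with the nearest point map onto $\conv(X_1,\dots,X_n)$. The image $\xi$ of $\eta$ satisfies
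\[
\E(X_i-\xi)^2\le\E(Y_i-\eta)^2\qquad\text{for all }i.
\]
Thus the pair $X-\xi\one$, $Y-\eta\one$ has $\Delta_{ii}\ge0$ and $D_{ij}\ge0$.

Suppose first that $\Phi$ is smooth and $0\le\lambda\Phi''\le\Phi'$ on all of $\R$. Then $\Phi,\Phi',\Phi''$ grow at most exponentially. The function $F=\Phi\circ f$ satisfies $\sum_j\partial^2_{ij}F=\Phi''(f)\,\partial_if\ge0$. For $i\ne j$, condition (iv) gives
\[
\partial^2_{ij}F=\Phi'(f)\,\partial^2_{ij}f+\Phi''(f)\,\partial_if\,\partial_jf\le\Big(\Phi''(f)-\frac{\Phi'(f)}{\lambda}\Big)\partial_if\,\partial_jf\le0 .
\]
By \eqref{eq:interp}, $\E F(X-\xi\one)\le\E F(Y-\eta\one)$, which is \eqref{eq:convex} by (i).

Now let $\Phi\in\Cv$ satisfy \eqref{eq:cone}. Put $\widetilde\Phi=\Phi$ on $[0,\infty)$ and $\widetilde\Phi(s)=\Phi(0)+\Phi'(0+)s$ for $s<0$. Then $\widetilde\Phi\le\Phi$, the derivative $\widetilde\Phi'$ is locally Lipschitz, and $0\le\lambda\widetilde\Phi''\le\widetilde\Phi'$ almost everywhere. The last inequalities are preserved by mollification, so \eqref{eq:convex} holds for $\widetilde\Phi$ by dominated convergence. Since $\xi\le\max_iX_i\le f(X)$, we get
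\[
\E\,\Phi(f(X)-\xi)=\E\,\widetilde\Phi(f(X)-\xi)\le\E\,\widetilde\Phi(f(Y)-\eta)\le\E\,\Phi(f(Y)-\eta).
\]
This proves \eqref{eq:convex}.\qed

\subsection{Applications}
The function $\Phi(s)=|s+(p-1)\lambda|^p$ belongs to $\Cv$ and satisfies \eqref{eq:cone}. Taking the infimum over $\eta$ in \eqref{eq:convex} gives the inequality of Corollary \ref{cor:Lp}.

\begin{proof}[Proof of Corollary \ref{cor:simplex}]
Apply \eqref{eq:convex} with $Y=X$, $\eta=0$, $f=f_\beta$ and $\Phi(s)=(s+(p-1)/\beta)_+^p$. The variable $\xi$ does not depend on $\beta$, and $\xi\le\max_iX_i$. Letting $\beta\to\infty$ and using \eqref{eq:Mu},
\[
\E|\max_iX_i-\xi|^p\le\E(\max_iX_i)_+^p\le\E|\max_iS_i|^p .
\]
The function $a\mapsto\|\max_iS_i-\langle a,S\rangle\|_{L^p}$ is convex and invariant under permutations, and $\sum_iS_i=0$. It is therefore minimal at $a=0$, which completes the proof.
\end{proof}

\section{The projection along the interpolation path}\label{sec:proj}

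\subsection{A derivative formula}
Let $Z$ be a Gaussian vector. If $u$ is $C^1$, and $u$ and $\nabla u$ have moderate growth, Gaussian integration by parts gives $\E[Zu(Z)]=\Sigma_Z\E\nabla u(Z)$. Hence $\proj_{H_Z}u(Z)=\langle\E\nabla u(Z),Z\rangle$, as in \cite[Lemma 2.1]{GS}.

Fix $f\in\F_\lambda$ and $\Phi\in C^2([0,\infty))$ with $\Phi''$ bounded. Put
\[
m=\E\nabla f(Z),\qquad R=R_Z=\proj_{H_Z^\perp}f(Z)=f(Z)-\langle m,Z\rangle .
\]
Since $m$ is a probability vector, (iii) gives $R\ge0$. Moreover
\[
\proj_{H_Z}\Phi'(R)=\langle b,Z\rangle,\qquad\text{where }b=\E\big[\Phi''(R)(\nabla f(Z)-m)\big].
\]
For $i\ne j$, with the derivatives of $f$ evaluated at $Z$, define
\[
\Gamma_{ij}(Z)=\E\big[-\partial^2_{ij}f\cdot(\Phi'(R)-\langle b,Z\rangle)\big]-\E\big[\Phi''(R)(\partial_if-m_i)(\partial_jf-m_j)\big].
\]
The next formula extends \cite[Proposition 2.2]{GS}, where $\Phi$ is quadratic and $b=0$.

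\begin{proposition}\label{prop:path}
For all Gaussian vectors $X,Y$ in $\R^n$,
\[
\E\,\Phi(R_Y)-\E\,\Phi(R_X)=\frac12\sum_{i<j}D_{ij}\int_0^1\Gamma_{ij}(Z_t)\,dt .
\]
Consequently, \eqref{eq:proj} holds for all $X\preceq Y$ if and only if $\Gamma_{ij}(Z)\ge0$ for all $Z$ and all $i\ne j$.
\end{proposition}

\begin{proof}
Extend $\Phi$ to a $C^2$ function on $\R$ with $\Phi''$ bounded. The identity uses only (i) and the growth conditions. By mollification and dominated convergence, we may thus assume that $f$ is smooth, with third derivatives of moderate growth.

Let $m(t)=\E\nabla f(Z_t)$ and $\Psi(t,a)=\E\,\Phi(f(Z_t)-\langle a,Z_t\rangle)$. We differentiate $\Psi(t,m(t))$. For $a=m(t)$, the function $\Phi(f-\langle a,\cdot\rangle)$ is invariant along $\one$. By \eqref{eq:interp},
\[
\partial_t\Psi=-\frac12\sum_{i<j}D_{ij}\,\E\big[\Phi'(R)\,\partial^2_{ij}f+\Phi''(R)(\partial_if-m_i)(\partial_jf-m_j)\big].
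\]
Each $\partial_kf$ is also invariant along $\one$, so $m'(t)=-\frac12\sum_{i<j}D_{ij}\,\E\nabla\partial^2_{ij}f$. Furthermore $\nabla_a\Psi=-\E[\Phi'(R)Z_t]=-\Sigma_{Z_t}b$. Integrating by parts,
\[
\langle\nabla_a\Psi,m'(t)\rangle=\frac12\sum_{i<j}D_{ij}\,\E\big[\langle b,Z_t\rangle\,\partial^2_{ij}f\big].
\]
Adding the two contributions proves the identity, and hence the sufficiency of the condition.

For the necessity, note that $\Gamma_{ij}$ is a continuous function of the covariance. If $\Gamma_{ij}(Z)<0$, take $\Sigma_X=\Sigma_Z+\varepsilon\,\mathrm{Id}$ with $\varepsilon>0$ small, and obtain $\Sigma_Y$ by slightly decreasing the entries $(i,j)$ and $(j,i)$ of $\Sigma_X$. Only the distance between $i$ and $j$ changes. It increases, and \eqref{eq:proj} fails.
\end{proof}

\subsection{Proof of the inequality in Theorem \ref{thm:pinch}}
Put $w=\E[\Phi''(R)\nabla f(Z)]$ and $W=\sum_kw_k=\E\,\Phi''(R)$. Then $w_k\ge m_k\ge0$, $W\le2$ and $b=w-Wm$. By (iii), $Z_k-\langle m,Z\rangle\le R$ for every $k$. Hence
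\[
\langle b,Z\rangle=\sum_k(w_k-m_k)\big(Z_k-\langle m,Z\rangle\big)\le(W-1)R\le R .
\]
It follows that $\Phi'(R)-\langle b,Z\rangle\ge\lambda\Phi''(R)\ge0$. Since $-\lambda\,\partial^2_{ij}f\ge\partial_if\,\partial_jf\ge0$,
\begin{align*}
\Gamma_{ij}(Z)&\ge\E\big[\Phi''(R)\big(\partial_if\,\partial_jf-(\partial_if-m_i)(\partial_jf-m_j)\big)\big]\\
&=w_im_j+w_jm_i-Wm_im_j\ \ge\ (2-W)m_im_j\ \ge\ 0 .
\end{align*}
Proposition \ref{prop:path} gives \eqref{eq:proj}.\qed

\section{Proof of the inequality in Theorem \ref{thm:shift}}\label{sec:shift}
By scaling we take $\beta=1$. For a Gaussian vector $Z$ and $f=f_1(\cdot+\mu)$, we have
\begin{equation}\label{eq:R}
p_k:=\partial_kf(Z)=\frac{e^{Z_k+\mu_k}}{\sum_le^{Z_l+\mu_l}},\qquad m_k=\E p_k,\qquad R=\sum_km_k(\mu_k-\log p_k).
\end{equation}
For $\Phi(s)=(s+c)^2/2$ with $c\in\R$, the vector $b$ vanishes and
\begin{equation}\label{eq:Gamma}
\Gamma_{ij}(Z)=\E\big[p_ip_j(R+c-1)\big]+m_im_j .
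\end{equation}
Let $c\ge0$. If $n=2$, then $\E p_1p_2\le m_1m_2$ because $p_2=1-p_1$, so $\Gamma_{12}\ge0$. By Proposition \ref{prop:path}, it remains to prove the following.

\begin{proposition}\label{prop:key}
If $n\ge3$ and $\mu\in[0,\infty)^n$, then $\E[p_ip_j(R-1)]\ge0$ for every Gaussian vector $Z$ and all $i\ne j$.
\end{proposition}

The proof is a dichotomy. Either $R\ge1$ everywhere, or $m$ is concentrated on two indices whose coordinates are far apart. In the second case we integrate along the difference of these two coordinates. We use the functions
\[
\sigma(x)=\frac1{1+e^{-x}},\qquad\ell(x)=\log(2\cosh x)=-\tfrac12\log\big(\sigma(2x)(1-\sigma(2x))\big),
\]
and the entropy $\Ent(m)=-\sum_km_k\log m_k$.

\subsection{An anticoncentration inequality}

\begin{lemma}\label{lem:1d}
Let $V(x)=\log\sum_kc_ke^{\alpha_kx}$, a finite sum with $c_k>0$ and $|\alpha_k|\le1$. Let $a\in\R$ and $T>0$, and let $\nu$ be the probability measure on $\R$ with density proportional to $\exp(ax-2V(x)-x^2/(2T^2))$. Then for every $x_0\in\R$,
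\[
\int\ell(x+x_0)\,d\nu(x)\ge1-\frac{\pi^2}{24T^2}.
\]
\end{lemma}

\begin{proof}
For $0<T\le\infty$, let $\nu_T$ be the probability measure with density proportional to $(\cosh x)^{-2}e^{-x^2/(2T^2)}$. We first show that
\begin{equation}\label{eq:peak}
\nu(I)\le\nu_T([-s,s])\quad\text{for every interval $I$ of length }2s.
\end{equation}
Write the density of $\nu$ as $e^{-U}$, so that $U''\ge T^{-2}$. For each $s>0$ there is a unique $z=z(s)$ with $U(z-s)=U(z+s)$, and $z$ is smooth by the implicit function theorem. Call this common value $u(s)$. The interval $[z-s,z+s]$ is a sublevel set of $U$, so it has the largest measure among intervals of length $2s$. This measure equals $\int_0^s2e^{-u}$.

Let $A=-U'(z-s)>0$ and $B=U'(z+s)>0$. From $u'=A(1-z')=B(1+z')$ we get
\[
u'(s)=\frac{2AB}{A+B}\le\frac{A+B}2=V'(z+s)-V'(z-s)+\frac s{T^2}.
\]
Put $v(s)=u(s)-\min U-s^2/(2T^2)$. Consider the probability vectors $q_k^\pm=c_ke^{\alpha_k(z\pm s)-V(z\pm s)}$ and their affinity $\rho=\sum_k(q_k^+q_k^-)^{1/2}\le1$. Then
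\[
0\le-\log\rho^2=V(z+s)+V(z-s)-2V(z)=u(s)-U(z)-\frac{s^2}{2T^2}\le v(s).
\]
The usual Cauchy--Schwarz bound on total variation in terms of the affinity gives
\[
v'(s)\le\sum_k\alpha_k(q_k^+-q_k^-)\le\sum_k|q_k^+-q_k^-|\le2\sqrt{1-\rho^2}\le2\sqrt{1-e^{-v(s)}} .
\]
Write $v=2\log\cosh w$ with $w\ge0$. The last inequality reads $v'\le2\tanh w$, so $w'\le1$ wherever $w>0$. As $w$ is continuous and $w(0+)=0$, we have $w(s)\le s$, and hence $v'(s)\le2\tanh s$.

This means that the ratio of the probability density $2e^{-u}$ on $(0,\infty)$ to the density of $|x|$ under $\nu_T$ is nondecreasing. A monotone likelihood ratio implies stochastic domination, so \eqref{eq:peak} holds. Since $\ell$ is even and increasing on $[0,\infty)$, we obtain $\int\ell(x+x_0)\,d\nu\ge\int\ell\,d\nu_T$.

It remains to bound the last integral. Integration by parts gives
\[
\int x\tanh x\,d\nu_T=\frac12-\frac1{2T^2}\int x^2\,d\nu_T\qquad(0<T\le\infty).
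\]
Under $\nu_\infty$ the variable $\sigma(2x)$ is uniform on $(0,1)$, so $\int\ell\,d\nu_\infty=1$ and $\int x^2d\nu_\infty=\pi^2/12$. The variable $|x|$ is stochastically smaller under $\nu_T$ than under $\nu_\infty$, and $\ell(x)-x\tanh x$ is a decreasing function of $|x|$. Therefore
\[
\int(\ell(x)-x\tanh x)\,d\nu_T\ge\frac12,\qquad\int x\tanh x\,d\nu_T\ge\frac12-\frac{\pi^2}{24T^2}.
\]
Adding these two bounds proves the lemma.
\end{proof}

\subsection{An entropy estimate}

\begin{lemma}\label{lem:ent}
Let $m_1\ge\dots\ge m_n$ be a probability vector and $\delta=1-m_1-m_2$. Let $\mu_1,\mu_2\ge0$ with $m_1\le\sigma(\mu_1)$, and put $\mu_*=\max(\mu_1,\mu_2)$. If $6\delta+\mu_*\ge1$, then
\[
E:=\Ent(m)+m_1\mu_1+m_2\mu_2\ge1 .
\]
\end{lemma}

\begin{proof}
If $m_1\ge2/3$, then
\[
E\ge\Ent(m_1,1-m_1)+m_1\log\frac{m_1}{1-m_1}=\log\frac1{1-m_1}\ge\log3>1 .
\]
So assume that $t:=(m_1-\frac12)_+\le\frac16$. Since $\sigma'\le1/4$, we have $\mu_1\ge4t$. By Schur concavity, $\Ent(m)\ge\Ent(a_1,a_2,a_3)$ for every probability vector $a$ with $m_1\le a_1$ and $m_1+m_2\le a_1+a_2$. We shall use the values
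\[
E_1=\Ent(\tfrac12,\tfrac13,\tfrac16)>1.01,\quad E_2=\Ent(\tfrac23,\tfrac13)+\tfrac49>1.08,\quad E_3=\log2+\tfrac13>1.02 .
\]

If $m_2\le1/3$, then
\[
E\ge\Ent(\tfrac12+t,\tfrac13,\tfrac16-t)+2t+4t^2 .
\]
The right side has second derivative $8-(\frac12+t)^{-1}-(\frac16-t)^{-1}\le0$ on $[0,\frac16)$. Its values at the endpoints are $E_1$ and $E_2$, so $E>1$.

If $m_2>1/3$, put $d=\min(\delta,\frac16)$. Then $t+d\le\frac16$ and $\mu_*\ge1-6d$. Also $m_1\mu_1+m_2\mu_2\ge(m_1-\frac13)\mu_1+\frac13\mu_*$, and $(m_1-\frac13)\mu_1\ge\frac23t$. Hence
\[
E\ge\Ent(\tfrac12+t,\tfrac12-t-d,d)+\tfrac23t+\tfrac13-2d .
\]
The right side is concave on the triangle $\{t,d\ge0,\ t+d\le\frac16\}$. Its values at $(0,\frac16)$, $(\frac16,0)$ and $(0,0)$ are $E_1$, $E_2$ and $E_3$, so again $E>1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:key}}
Relabel the coordinates so that $m_1\ge\dots\ge m_n$; the indices $i\ne j$ are arbitrary. Define $\delta$ and $\mu_*$ as in Lemma \ref{lem:ent}. Since $\sigma'$ is even and decreasing on $[0,\infty)$,
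\begin{equation}\label{eq:sym}
\sigma(w-s)+\sigma(-w-s)\ge2\sigma(-s)\qquad(w\in\R,\ s\ge0).
\end{equation}
By the symmetry of $Z$, it follows that $1-m_1\ge\E\,\sigma(Z_2-Z_1-\mu_1)\ge\sigma(-\mu_1)$, that is, $m_1\le\sigma(\mu_1)$. By \eqref{eq:R} and Gibbs' inequality, $R\ge\Ent(m)+m_1\mu_1+m_2\mu_2$. If $6\delta+\mu_*\ge1$, Lemma \ref{lem:ent} gives $R\ge1$, and we are done.

Assume from now on that $6\delta+\mu_*<1$, and put $\theta=\delta e^{\mu_*}$. Then
\begin{equation}\label{eq:theta}
\theta<\tfrac16(1-\mu_*)e^{\mu_*}\le\tfrac16,\qquad\theta=\delta+\theta(1-e^{-\mu_*})\le\delta+\tfrac16\mu_* .
\end{equation}
Let
\[
x=\frac{Z_1-Z_2}2,\qquad T=(\E x^2)^{1/2},\qquad W_k=Z_k-\frac{Z_1+Z_2}2,\qquad r=1-p_1-p_2 .
\]
Then $\E r=\delta$, and
\begin{equation}\label{eq:r}
r\ge\sigma\big(W_k-\mu_*-\ell(x)\big)\qquad\text{for every }k\ge3 .
\end{equation}

\emph{Step 1: $T$ is large.} The pairs $(W_3,x)$ and $(-W_3,-x)$ have the same law. Comparing power series gives $1+2\cosh x\le3e^{x^2/3}$. So \eqref{eq:r} and \eqref{eq:sym} yield
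\[
\delta\ge\E\,\frac1{1+2e^{\mu_*}\cosh x}\ge\frac{e^{-\mu_*}}3\,\E e^{-x^2/3}=\frac{e^{-\mu_*}}{\sqrt{9+6T^2}} .
\]
Thus $9+6T^2\ge\theta^{-2}>36$. It follows that $T^2>9/2$, and then that $8T^2>\theta^{-2}$. With \eqref{eq:theta},
\begin{equation}\label{eq:loss}
\frac{\pi^2}{24T^2}\le\frac{\pi^2}3\theta^2\le\frac35\theta\le\frac35\delta+\frac{\mu_*}{10}.
\end{equation}

\emph{Step 2: $m_2$ is close to $1/2$.} The density of $2x$ is at most $1/(2T\sqrt{2\pi})<1/10$, and $\int_\R\sigma'=1$. Hence
\[
m_1\le\E\,\sigma(2x+\mu_1)=\frac12+\int_0^{\mu_1}\E\,\sigma'(2x+s)\,ds\le\frac12+\frac{\mu_*}{10}.
\]
Since $6\delta+\mu_*<1$, this gives
\begin{equation}\label{eq:m2}
m_2\ge\frac12-\delta-\frac{\mu_*}{10}\ge\frac13 .
\end{equation}

\emph{Step 3: Lemma \ref{lem:1d} applies.} Write $W_k=\alpha_kx+y_k$, where the Gaussian vector $y$ is independent of $x$. Then $\alpha_1=1$ and $\alpha_2=-1$. Suppose that $|\alpha_k|\ge1$ for some $k\ge3$. On the event $\{\alpha_kx>0\}$ we have $\ell(x)\le\alpha_kx+\log2$. By \eqref{eq:r} and \eqref{eq:sym},
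\[
\delta\ge\frac12\,\E\,\sigma(y_k-\mu_*-\log2)\ge\frac1{2(1+2e^{\mu_*})}\ge\frac{e^{-\mu_*}}6,
\]
which contradicts \eqref{eq:theta}. So $|\alpha_k|\le1$ for all $k$.

Let $\widehat\E$ denote expectation under the probability with density $p_ip_j/\E[p_ip_j]$. Under this probability, the conditional law of $x$ given $y$ has the form considered in Lemma \ref{lem:1d}, with $c_k=e^{y_k+\mu_k}$ and $a=\alpha_i+\alpha_j$. Taking $x_0=(\mu_1-\mu_2)/2$, we get
\begin{equation}\label{eq:ell}
\widehat\E\,\ell(x+x_0)\ge1-\frac{\pi^2}{24T^2}.
\end{equation}

\emph{Step 4: conclusion.} Let $q=\sigma(2x+2x_0)$. Then $p_1=(1-r)q$, $p_2=(1-r)(1-q)$, and $p_k\le r$ for $k\ge3$. By \eqref{eq:R}, the inequality $m_1\ge m_2$ and Gibbs' inequality,
\begin{align*}
R&\ge m_2\mu_*-(1-\delta)\log(1-r)-\delta\log r-m_2\log\big(q(1-q)\big)\\
&\ge m_2\mu_*+\Ent(\delta,1-\delta)+2m_2\,\ell(x+x_0).
\end{align*}
As $\delta\le1/6$, concavity gives $\Ent(\delta,1-\delta)\ge6\Ent(\frac16,\frac56)\,\delta\ge2.7\,\delta$. Using $2m_2\le1$ together with \eqref{eq:loss}, \eqref{eq:m2} and \eqref{eq:ell}, we conclude that
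\[
\widehat\E R\ge\frac{\mu_*}3+2.7\,\delta+\Big(1-2\delta-\frac{\mu_*}5\Big)-\Big(\frac35\delta+\frac{\mu_*}{10}\Big)=1+\frac\delta{10}+\frac{\mu_*}{30}\ge1 .
\]
This proves Proposition \ref{prop:key}, and with it \eqref{eq:shift} for $c\ge0$.\qed

\section{Optimality}\label{sec:opt}

\subsection{The converse in Theorem \ref{thm:convex} and Corollary \ref{cor:Lp}}
By scaling we take $\lambda=1$. Let $r>0$ satisfy $\Phi''(r)>\Phi'(r)\ge0$. For $\tau>0$ put $A_k=\max(g_k,\tau)$, and
\[
a=\E A_1,\qquad v=\operatorname{Var}A_1,\qquad\gamma=\PP(g>\tau)=\E[g_1A_1].
\]
By the Cauchy--Schwarz inequality, $v\ge(1-\gamma)\E(g-\tau)_+^2\ge\frac12\PP(g>\tau+1)$. So $\gamma^2/v\to0$ as $\tau\to\infty$, and we can fix $\tau$ such that
\[
\kappa:=\Phi''(r)(v-\gamma^2)-\Phi'(r)v>0 .
\]
For $0<\varepsilon<1$, let $\beta=\varepsilon^{-3}$, $\mu=(r,0,r+\varepsilon\tau)$, $\mu'=(0,r,r+\varepsilon\tau)$, and
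\[
f(x)=\log\frac{e^{f_\beta(x+\mu)}+e^{f_\beta(x+\mu')}}2 .
\]
For $\lambda=1$, condition (iv) says that $\partial^2_{ij}e^f\le0$, which is linear in $e^f$. The other conditions are immediate, so $f\in\F_1$. Take $X=\varepsilon(g_1,g_1,0)$, $Y=\varepsilon(g_1,g_2,0)$ and $\eta=\varepsilon\gamma(g_1+g_2)/2$. Then $X\preceq Y$. Up to a uniform error $O(\varepsilon^3)$,
\[
f(X)=r+\varepsilon A_1,\qquad f(Y)=r+\varepsilon\frac{A_1+A_2}2+\log\cosh\frac{\varepsilon(A_1-A_2)}2 .
\]
The second formula holds outside the event $\{\varepsilon\max(g_1,g_2)>r\}$, whose probability is $O(e^{-r^2/(2\varepsilon^2)})$.

The elements of $H_X$ are the variables $\varepsilon tg_1$ with $t\in\R$. Put $C_\varepsilon=\Phi(r)+\varepsilon a\Phi'(r)+\frac12\varepsilon^2a^2\Phi''(r)$. Since $f$ is Lipschitz, uniformly in $\varepsilon$, and $\Phi$ grows at most exponentially, Taylor's formula and dominated convergence give, for fixed $t$,
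\begin{align*}
\E\,\Phi(f(X)-\varepsilon tg_1)&=C_\varepsilon+\tfrac12\varepsilon^2\Phi''(r)\big(v-\gamma^2+(t-\gamma)^2\big)+o(\varepsilon^2),\\
\E\,\Phi(f(Y)-\eta)&=C_\varepsilon+\tfrac14\varepsilon^2\big(\Phi''(r)(v-\gamma^2)+\Phi'(r)v\big)+o(\varepsilon^2).
\end{align*}
The difference of the left sides, divided by $\varepsilon^2$, is a convex function of $t$. It converges pointwise to $\frac14\kappa+\frac12\Phi''(r)(t-\gamma)^2$, so its infimum over $\R$ tends to $\kappa/4>0$. This proves the converse in Theorem \ref{thm:convex}.

If $0\le c<(p-1)\lambda$, the function $\Phi(s)=|s+c|^p$ belongs to $\Cv$ and violates \eqref{eq:cone} near $0$. The same example then proves the last assertion of Corollary \ref{cor:Lp}.\qed

\subsection{The constant $2$ in Theorem \ref{thm:pinch}}
Let $K>2$, and choose $\tau>0$ such that $\gamma=\PP(g>\tau)$ satisfies $(1-2\gamma)K>2$. Choose $\Phi$ with $\Phi'(0)=\lambda K$, $1\le\Phi''\le K$, $\Phi''(\tau)=K$, and $\Phi''=1$ outside a small neighborhood of $\tau$. Then $\Phi'(s)\ge s+\lambda\Phi''(s)$. If the neighborhood is small enough, $w=\E[\Phi''(g)1_{\{g>\tau\}}]$ satisfies $2w<(1-2\gamma)K\gamma$.

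Take $f=f_\beta(\cdot+(0,0,\tau))$ with $\beta\ge1/\lambda$, and $Z=(g,-g,0)$. By symmetry, $\langle m,Z\rangle=\langle b,Z\rangle=0$. As $\beta\to\infty$, we have $R\to\max(|g|,\tau)$ and $|\partial^2_{12}f(Z)|\le\beta e^{-2\beta\tau}\to0$. By dominated convergence,
\[
\Gamma_{12}(Z)\longrightarrow2\gamma w-\gamma^2\,\E\,\Phi''(\max(|g|,\tau))\le2\gamma w-\gamma^2(1-2\gamma)K<0 .
\]
Proposition \ref{prop:path} provides the counterexample.\qed

\subsection{Negative constants in Theorem \ref{thm:shift}}
Let $\beta=1$ and $c<0$. For $Q\ge0$ put
\[
J(Q)=\int_\R\frac{\log(2\cosh x+Q)+c-1}{(2\cosh x+Q)^2}\,dx .
\]
The integrand is dominated by a multiple of $1/\cosh x$. So $J$ is bounded and continuous, and tends to $0$ at infinity. Since $\int\ell\,d\nu_\infty=1$, we have $J(0)=c/2<0$. Fix $L>0$ such that $J<0$ on $[0,2e^{-L}]$.

For an integer $N\ge2$, let $A=(\log N)/L$ and $Q_N=2e^{g_2}+e^{A(g_2+L)}$. As $N\to\infty$,
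\[
\E\big[e^{2g_2}J(Q_N)\big]\longrightarrow\E\big[e^{2g_2}J(2e^{g_2})1_{\{g_2<-L\}}\big]<0 .
\]
Fix $N$ for which the left side is negative. Take $\mu=0$ and
\[
Z=(Tg_1,-Tg_1,g_2,g_2,Ag_2,\dots,Ag_2)\in\R^{N+4},
\]
so that $\sum_ke^{Z_k}=2\cosh(Tg_1)+Q_N$. We have $m_1=m_2$, and as $T\to\infty$,
\[
\sum_{k\ge3}m_k\le\E Q_N\cdot\E\frac1{2\cosh(Tg_1)}=O(1/T).
\]
Hence $m_3m_4=O(T^{-2})$ and $R=\log(2\cosh(Tg_1)+Q_N)+O(1/T)\,g_2$. Substituting $x=Tg_1$ in \eqref{eq:Gamma}, dominated convergence gives
\[
\sqrt{2\pi}\,T\,\Gamma_{34}(Z)\longrightarrow\E\big[e^{2g_2}J(Q_N)\big]<0 .
\]
By Proposition \ref{prop:path}, \eqref{eq:shift} fails for some $X\preceq Y$.\qed

\subsection{Other powers of the projection}
The last result shows that the distance to $H_X$ in Corollary \ref{cor:Lp} cannot in general be replaced by the $L^p$ norm of the orthogonal projection.

\begin{proposition}\label{prop:powers}
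For every $p\in(1,\infty)\setminus\{2\}$ there are $n$ and $X\preceq Y$ in $\R^n$ such that
\[
\E\big(\proj_{H_X^\perp}\max_iX_i\big)^p>\E\big(\proj_{H_Y^\perp}\max_iY_i\big)^p .
\]
\end{proposition}

\begin{proof}
Suppose that there is no such pair. We use standard facts on support functions and Steiner points, for which see \cite{Sch}. Let $G$ be a standard Gaussian vector in $\R^d$, equip $S^{d-1}$ with its uniform probability, and let $\Pi$ be the orthogonal projection of $L^2(S^{d-1})$ onto linear functions. A compact convex set $K$ with support function $h_K$ has Steiner point $s(K)=\E[G\,h_K(G)]\in K$, and $\bar h_K:=h_K-\Pi h_K\ge0$ is the support function of $K-s(K)$. If $K=\conv(u_1,\dots,u_n)$ and $X_i=\langle G,u_i\rangle$, then
\[
\E\big(\proj_{H_X^\perp}\max_iX_i\big)^p=\E|G|^p\int_{S^{d-1}}\bar h_K^{\,p}.
\]

Let $K\subset L$ be polytopes. List the vertices of both as $v_1,\dots,v_n$, and let $u_i$ be the point of $K$ nearest to $v_i$. Then $|u_i-u_j|\le|v_i-v_j|$, and the two convex hulls are $K$ and $L$. So $\int\bar h_K^{\,p}$ is monotone under inclusion for polytopes, and by approximation for all compact convex sets.

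If $K$ is smooth with positive curvature and $\phi\ge0$ is smooth on the sphere, then $h_K+\varepsilon\phi$ is a support function for small $\varepsilon>0$. Differentiating at $\varepsilon=0$ gives $\int\bar h_K^{\,p-1}(\phi-\Pi\phi)\ge0$. Since $\Pi$ is self-adjoint,
\begin{equation}\label{eq:pointwise}
\bar h_K^{\,p-1}\ge\Pi\big(\bar h_K^{\,p-1}\big)\quad\text{on }S^{d-1}.
\end{equation}
By approximation, \eqref{eq:pointwise} holds for every compact convex set.

For small $\varepsilon>0$, let $K\subset\R^2$ have support function $h(\vartheta)=1+\varepsilon(\cos2\vartheta+\cos3\vartheta)\le2$. Then $s(K)=0$, and
\[
\int_0^{2\pi}h(\vartheta)^{p-1}\cos\vartheta\,d\vartheta=\frac\pi2(p-1)(p-2)\varepsilon^2+O(\varepsilon^3)\ne0 .
\]
View $K$ as a subset of $\R^d$, $d\ge3$. Then $\E[G\,h_K(G)^{p-1}]=\kappa e_1$, where $\kappa\ne0$ does not depend on $d$. Thus $\Pi(h_K^{p-1})(\omega)=d\kappa\,\omega_1/\E|G|^p$. Evaluating \eqref{eq:pointwise} at $\omega=\operatorname{sign}(\kappa)\,te_1+\sqrt{1-t^2}\,e_3$ gives
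\[
(2t)^{p-1}\ge\frac{d\,|\kappa|\,t}{\E|G|^p}\qquad(0<t\le1,\ d\ge3).
\]
If $p>2$, this fails as $t\to0$. If $p<2$, it fails as $d\to\infty$, because $\E|G|^p\le d^{p/2}$.
\end{proof}

\end{document}
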